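\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{\Alph{alemma}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bL}{\underline{L}}
\newcommand{\pp}{\mathsf{p}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ov}{\mathrm{Ov}}
\newcommand{\alg}{\textsc{Pivot.Boost}}

\title{Optimal Boosting Rates for Generative Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast generative forests, the models for tabular data introduced by Nock and Guillame-Bert, can be trained from weak splits. Their main theorem asserts that $J$ splits of advantage $\gamma$ in $T$ trees subtract $\Omega(\gamma^2T\log(1+J/T))$ from the likelihood ratio risk. We show that its hypothesis needs a correction, and we replace the additive decrease by an optimal multiplicative one. Our algorithm only needs splits that achieve a fraction $\gamma$ of the best possible advantage. For every target measure, with or without a density, it reaches risk $2(1+J/T)^{-\gamma^2T/32}$ for the usual losses. On $m$ observations, the exponent improves to order $\gamma^2S^2/(\min\{S,\log m\}+\gamma S)$, where $S\asymp T\log(1+J/T)$. We prove a matching lower bound for all forests with $J\le\sqrt m$, however they are trained. For samples from a continuous domain we also obtain the leading constant of the exponent over a range of sizes and, for Matusita's loss, the exact worst-case risk.
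\end{abstract}

\section{Introduction}

Tree-based models are among the few generators for tabular data whose training comes with a convergence rate. A \emph{generative forest} \cite{NG24} intersects the leaves of $T$ trees, gives each resulting cell its mass under the data measure $R$, and samples uniformly inside the cell. The main theorem of \cite{NG24} states that, under a weak learning assumption with parameters $\gamma,\varkappa$, the generator $G_J$ obtained after $J$ top-down splits satisfies
\begin{equation}\label{eq-source}
\D_\ell(R,G_J)\le \D_\ell(R,G_0)-\frac{\kappa\gamma^2\varkappa^2}{8}\cdot T\ln\Big(1+\frac JT\Big).
\end{equation}
Here $\D_\ell$ is the likelihood ratio risk and $\kappa$ depends on the loss $\ell$. This does not show that the risk vanishes. The right-hand side tends to $-\infty$, so the assumption must eventually fail, and the risk may still be large when it does.

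\noindent\textbf{In this paper}, we determine the rate at which the risk can be driven to zero. We first observe that \eqref{eq-source} is false as stated, because its assumption lets all trees repeat the same split. Measuring the advantage of a split inside the cells of the forest repairs the statement, and even yields a larger decrease (Theorem \ref{th-add}).

Our main result is Theorem \ref{th-main}. It asks only for a \emph{relative} advantage, which may shrink as the generator improves, and has no counterpart of $\varkappa$. It bounds the risk itself by $2(1+J/T)^{-\Omega(\gamma^2T)}$ for every target, and by much less on a finite sample. Theorem \ref{th-low} shows that the exponent has the optimal order in $T$, $J$, $\gamma$ and the sample size. As in \cite{NG24}, all results concern training. Proofs are in the Appendix.

\section{Related work}

Kearns and Mansour \cite{KM} showed that top-down induction of one tree with the square-root criterion reaches error $\varepsilon$ at size $(1/\varepsilon)^{O(1/\gamma^2)}$. Their analysis was carried over to one generative tree in \cite{NG22}. The same criterion underlies AdaBoost \cite{FS,SS}, which needs $O(\log(1/\varepsilon)/\gamma^2)$ weak hypotheses. Alon, Gonen, Hazan and Moran \cite{AGHM} use the common refinement of the hypotheses, which amounts to a forest of stumps. By counting unseparated pairs, they fit $m$ examples with $O(\log(m)/\gamma)$ hypotheses. All these bounds assume an absolute advantage. When the two classes do not overlap, our potential interpolates between the square root and the pair count.

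Relative advantages come from agnostic boosting \cite{KK,Fel}, where the benchmark is a concept class and the number of rounds is polynomial in $1/\varepsilon$. The geometric rates for boosted densities closest to ours use further hypotheses. Cranko and Nock \cite{CN} add a dominance condition. Liu and Guo \cite{LG} and Angelim \cite{An} assume that each round captures a fixed fraction of the remaining gap in risk. A relative advantage does not imply such a per-round decrease.

The proof of Theorem \ref{th-add} uses the weights of \cite{MNW}, and a combination of Cauchy--Schwarz with an entropy budget that is familiar from other settings \cite{RV}. Our lower bounds start from the biased coins of Freund's lower bound \cite{Fr}.

\section{Basic definitions}

Let $U$ be the uniform probability measure on a domain $\cX$. Let $R$ be any probability measure on $\cX$, for example the empirical measure of $m$ observations. If a feature is continuous, an empirical measure is singular with respect to $U$, written $R\perp U$. Fix a prior $\pi\in(0,1)$, and let $M=\pi R+(1-\pi)U$ and $u=\pi\,dR/dM$. The positive part of a signed measure $\mu$ is $\mu^+$.

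\noindent\textbf{Loss functions} A strictly proper loss $\ell$ has a strictly concave Bayes risk $\bL$, which we assume continuous on $[0,1]$. Adding an affine function to $\bL$ does not change the risk defined below, so we take $\bL(0)=\bL(1)=0$. The \emph{usual losses} are the square, log and Matusita losses. Their Bayes risks are $z(1-z)$, $-z\ln z-(1-z)\ln(1-z)$ and $2\sqrt{z(1-z)}$.

A finite partition of $\cX$ into \emph{cells} defines a generator $G$ that spreads mass $R(C)$ uniformly on each cell $C$. (If $U(C)=0$, let $G=R$ on $C$.) With $u_C=\pi R(C)/M(C)$, its \emph{likelihood ratio risk} is
\begin{equation}\label{eq-risk}
\D_\ell(R,G)=\sum_C M(C)\bL(u_C)-\E_M[\bL(u)].
\end{equation}
When $R\ll U$, this is the expected Bregman divergence used in \cite{NG24}. Indeed, the linear term of that divergence has mean zero, because $dG/dU$ is the cell average of $dR/dU$. Formula \eqref{eq-risk} also covers all other $R$.

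\section{Generative forests: capacity and advantage}

\noindent\textbf{Architecture} A \emph{$(T,J)$-forest} consists of $T$ binary trees with at most $J$ internal nodes in total, where $1\le T\le J$. Each internal node is labeled by a predicate from a class $\cH$. The cells are the nonempty intersections of one leaf per tree. We identify a leaf $\lambda$ with its support, and a forest with its generator. Two numbers measure its size.

\begin{definition}
The \emph{capacity} is $S=\sum_{j=1}^J2^{-\lfloor\log_2\lceil j/T\rceil\rfloor}$. A \emph{cell bound} is a number $N$ such that every $(T,J)$-forest has at most $N$ cells with $R(C)>0$.
\end{definition}

The capacity is the largest sum of $2^{-\mathrm{depth}}$ over the internal nodes of a $(T,J)$-forest, since it fills levels in order. We have
\begin{equation}\label{eq-cap}
T\ln(1+J/T)\le\sum_{j\le J}\frac1{\lceil j/T\rceil}\le S\le T\log_2(1+J/T).
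\end{equation}
The first inequality follows by integrating $1/(1+x/T)$. The last holds because $S$ interpolates the concave right-hand side linearly between the points where $1+J/T$ is a power of two. One can take $N=m$ for an empirical measure. For any $R$ and threshold splits on $d$ numerical features, one can take $N=(1+J/d)^d$.

\noindent\textbf{Why the assumption has to change} At each split of a leaf $\lambda$ by a predicate $\pp$, \cite[Section 5]{NG24} assumes:
\begin{itemize}
\item[(a)] $M(\lambda)$ is at least the inverse of the number of leaves of its tree;
\item[(b)] $|R(\pp|\lambda)-U(\pp|\lambda)|\ge\gamma$;
\item[(c)] $u_\lambda\ge\varkappa$, where $u_\lambda=\pi R(\lambda)/M(\lambda)$. The proof there also uses $1-u_\lambda\ge\varkappa$.
\end{itemize}

\begin{lemma}\label{lem-counter}
Conditions (a), (b) and both sides of (c) do not imply \eqref{eq-source}, even if every split is made at a heaviest leaf and minimizes the risk.
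\end{lemma}

The cause is that (b) ignores what the other trees have learned. We therefore work inside cells. Let
\[
\delta_C(\pp)=R(\pp|C)-U(\pp|C),\qquad \Delta_C=\mathrm{TV}\big(R(\cdot|C),U(\cdot|C)\big),
\]
both being $0$ if $R(C)U(C)=0$. Thus $\Delta_C$ is the largest value of $|\delta_C|$ over all measurable predicates. For a function $v$ on cells, write $v(\lambda)=\sum_{C\subseteq\lambda}v(C)$. The following repair applies to any top-down run, including those of the algorithm of \cite{NG24}.

\begin{theorem}\label{th-add}
Let $\bL$ be $\kappa$-strongly concave and let $v(C)=M(C)u_C(1-u_C)$. Suppose that, for each $j\le J$, the $j$-th split $(\lambda,\pp)$ satisfies
\[
\text{(a$'$)}\ \ M(\lambda)\ge\frac1{\lceil j/T\rceil},\qquad
\text{(b$'$)}\ \sum_{C\subseteq\lambda}v(C)|\delta_C(\pp)|\ge\gamma\, v(\lambda),\qquad
\text{(c$'$)}\ \ v(\lambda)\ge\frac{\varkappa}{2}M(\lambda).
\]
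Then, with $S_0=T\ln(1+J/T)$,
\[
\D_\ell(R,G_J)\le\D_\ell(R,G_0)-\frac{\kappa\gamma^2\varkappa^2}{2}\cdot S_0\cdot\max\Big\{1,\frac{S_0}{\log_2(16N)}\Big\}.
\]
\end{theorem}

Condition (a$'$) is (a) when the trees are split in turn. For one tree, (b$'$) is (b), and (c$'$) follows from the two sides of (c). The decrease is at least four times that of \eqref{eq-source}, and becomes quadratic in $S_0$. It is still additive, however. If $dR/dU$ is bounded away from $0$ and $\infty$, then (c$'$) holds automatically for some $\varkappa>0$, so an absolute advantage (b$'$) cannot last at heavy leaves.

\section{Learning generative forests from relative advantages}

\noindent\textbf{The potential} A split whose advantage is a fraction $\gamma$ of $\Delta_C$ may reduce the risk of the cell by only about $\gamma^2\Delta_C^2$, while that risk may be of order $\Delta_C$. So we track a different quantity. Fix $\eta\in[0,1]$ and let $s=(1+\eta)/2$. Each cell stores a \emph{pivot} $t>0$ and has weight
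\begin{equation}\label{eq-w}
w(C)=\big(U(C)\cdot(R-tU)^+(C)\big)^{s}+\big(R(C)\cdot(U-R/t)^+(C)\big)^{s}.
\end{equation}
The two terms measure separately the excess and the deficit of data with respect to the constant density $t$. A new cell keeps the pivot of its parent, unless its own ratio $R(C)/U(C)$ gives a smaller weight. Cells with $R(C)U(C)=0$ have weight $0$ for every pivot. Pivots serve only in training. For empirical $R$, all the quantities involved are computed from the cell volumes in one pass over the observations.

\noindent\textbf{The algorithm} Let $v(C)=w(C)/\Delta_C$, with $v(C)=0$ if $\Delta_C=0$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm} \alg$(R,T,J,\eta)$

Step 1: start from $T$ roots, and give the cell $\cX$ the pivot $1$.

Step 2: visit the trees cyclically. At each visit, called a \emph{sweep}, list the current leaves $\lambda$ of the tree with $w(\lambda)>0$ by decreasing weight. For each of them:

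\quad Step 2.1: get $\pp\in\cH$ from the splitter, \emph{e.g.} by maximizing $\sum_{C\subseteq\lambda}v(C)|\delta_C(\pp)|$;

\quad Step 2.2: split $\lambda$ with $\pp$, and update the cells in $\lambda$ and their pivots.

Return the forest $G_J$ as soon as $J$ splits are made or all weights are $0$.
\end{minipage}}
\end{center}

\noindent\textbf{Boosting} We make a single assumption.

\begin{definition}[Relative weak learning, RWLA$(\gamma)$]
For some $\gamma\in(0,1]$, each predicate returned in Step 2.1 satisfies
\[
\sum_{C\subseteq\lambda}v(C)|\delta_C(\pp)|\ \ge\ \gamma\sum_{C\subseteq\lambda}v(C)\Delta_C .
\]
\end{definition}

For $T=1$, this is weaker than (b) alone, because $\Delta_C\le1$. In general, let $P$ and $Q$ be the mixtures of the $R(\cdot|C)$ and of the $U(\cdot|C)$ with coefficients $v(C)/v(\lambda)$. It is enough that $|P(\pp)-Q(\pp)|\ge\gamma\,\mathrm{TV}(P,Q)$. In particular, RWLA$(\gamma)$ follows from the classical distribution-free assumption \cite{KM}:
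\begin{equation}\label{eq-sep}
\text{for all probability measures $P\ll R$, $Q\ll U$, some $\pp\in\cH$ has $|P(\pp)-Q(\pp)|\ge\gamma$.}
\end{equation}
Condition \eqref{eq-sep} forces $R\perp U$, whereas RWLA can hold indefinitely for overlapping measures. It does so, for instance, if $dR/dU$ takes two values and the uniform measures on the two level sets satisfy \eqref{eq-sep}.

Define
\[
\Lambda=\min\{S,\log_2N\},\qquad \cE(g)=\frac{g^2S^2}{2(\Lambda+gS)}.
\]

\begin{theorem}\label{th-main}
Let $R$ be any probability measure. Let $g=\gamma$ if $R\perp U$, and $g=\gamma/4$ otherwise. There is an $\eta\in[0,1]$, depending only on $g,S,N$, such that under RWLA$(\gamma)$ the output of \alg{} satisfies
\[
\D_\ell(R,G_J)\le2\exp(-\cE(g))
\]
for all three usual losses and every prior. For any other strictly proper loss, $\D_\ell(R,G_J)\le\bL(z)+\bL(1-z)$ with $z=\min\{1/2,\exp(-\cE(g))\}$.

With $\eta=0$, which requires no tuning, the same bounds hold with $g^2S/2$ in place of $\cE(g)$. For the usual losses this gives
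\[
\D_\ell(R,G_J)\le 2\Big(1+\frac JT\Big)^{-g^2T/2}.
\]
\end{theorem}

Risk $\varepsilon$ is thus reached once $J\ge T(2/\varepsilon)^{32/(\gamma^2T)}$. The number of trees divides the Kearns--Mansour exponent, and no bound on the density is needed. On $m$ observations, it also suffices that
\[
gS\ge\sqrt{2\log_2(m)\ln(2/\varepsilon)}+2\ln(2/\varepsilon).
\]
For stumps, where $S=J$, this is of smaller order than the bounds of both \cite{FS} and \cite{AGHM} when $\log(1/\varepsilon)\ll\log m\ll\log(1/\varepsilon)/\gamma^2$, although the assumption is weaker.

\section{Optimality}

A \emph{$\gamma$-instance of size $m$} consists of $\cX=[0,1]$, the empirical measure $R$ of $m$ points, and a finite class $\cH$ satisfying \eqref{eq-sep}. On such an instance, Theorem \ref{th-main} applies with $g=\gamma$ and $N=m$, and we use this $N$ in $\cE$. Let $c_\ell=2\bL(1/2)\min\{\pi,1-\pi\}$.

\begin{theorem}\label{th-low}
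\begin{enumerate}
\item[(i)] There are absolute constants $a,m_0>0$ with the following property. If $m\ge m_0$, $J\le\sqrt m$ and $\gamma\le1/8$, there is a $\gamma$-instance of size $m$ on which every $(T,J)$-forest $G$ has, for every strictly proper loss,
\[
\D_\ell(R,G)\ge a\,c_\ell\exp(-416\,\cE(\gamma)).
\]
\item[(ii)] Let $0<\xi\le1/16$. If $J\le m^\xi$, $\gamma\le\xi$ and $\gamma S\le\xi\log_2m$, then $416$ can be replaced by $1+24\xi$, with $a,m_0$ depending only on $\xi$.
\item[(iii)] Take Matusita's loss, $\pi=1/2$ and $\gamma\in(0,1)$, and suppose $S$ is an integer. The supremum over $\gamma$-instances of all sizes of the risk of the best $(T,J)$-forest equals $(1-\gamma^2)^{S/2}$. \alg{} with $\eta=0$ and the maximizing splitter never exceeds this value.
\end{enumerate}
\end{theorem}

When $1+J/T$ is a power of two, the value in (iii) is $(1+J/T)^{-\alpha T}$ with $\alpha=\frac12\log_2\frac1{1-\gamma^2}$. These bounds apply to the models themselves, so they hold for every training algorithm. The instances use specially constructed predicates, and we do not claim the same bounds for axis-parallel splits.

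\section{Conclusion}

Once the advantage of a split is measured inside the cells, generative forests can be boosted to zero risk on any target, at a rate whose exponent is optimal up to a constant factor. The geometric rate uses new cell weights and a new order of leaves. For the original algorithm, we prove only the additive Theorem \ref{th-add}. We have not determined the best constant for overlapping $R$ and $U$, nor for $\gamma S$ of order $\log m$ or larger.

\clearpage
\appendix
\renewcommand\thesection{\Roman{section}}
\begin{center}\Large Appendix\end{center}

\noindent Auxiliary lemmas are labeled with letters.

\section*{Table of contents}
\noindent\textbf{Supplementary material on proofs}\\
$\hookrightarrow$ Proof of Lemma \ref{lem-counter}\hrulefill Pg \pageref{pf-counter}\\
$\hookrightarrow$ Proof of Theorem \ref{th-add}\hrulefill Pg \pageref{pf-add}\\
$\hookrightarrow$ Proof of Theorem \ref{th-main}\hrulefill Pg \pageref{pf-main}\\
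$\hookrightarrow$ Proof of Theorem \ref{th-low}\hrulefill Pg \pageref{pf-low}

\section{Supplementary material on proofs}

\subsection{Proof of Lemma \ref{lem-counter}}\label{pf-counter}

Take $\cX=\{0,1\}^3$, the coordinate predicates, $\pi=1/2$ and $J=T$. Under $R$, let $x_1=1$ with probability $3/4$, and let $(x_2,x_3)$ be independent of $x_1$ and uniform on $\{00,11\}$. This is an empirical measure of $8$ observations.

The best first split is $x_1$. In both resulting cells, each of $x_2$ and $x_3$ is uniform. No single predicate then changes the risk, so $x_1$ remains a minimizer. Unsplit roots are the heaviest leaves, hence the greedy algorithm may put $x_1$ at every root. Each such split satisfies (a), (b) with $\gamma=1/4$, and both sides of (c) with $\varkappa=1/2$. The final risk is positive and does not depend on $T$, while the right-hand side of \eqref{eq-source} tends to $-\infty$ with $T$. \qed

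\subsection{Proof of Theorem \ref{th-add}}\label{pf-add}

Consider a cell $C$ of the leaf being split, with $v(C)>0$, and let $\tau=M(\pp|C)$. If $\tau\in\{0,1\}$, then $\delta_C=0$ and we ignore the cell. Otherwise, the posteriors of its two parts differ from $u_C$ by $u_C(1-u_C)\delta_C/\tau$ and $-u_C(1-u_C)\delta_C/(1-\tau)$. By strong concavity, its contribution to \eqref{eq-risk} drops by at least
\[
\frac\kappa2\cdot\frac{v(C)^2\delta_C^2}{M(C)\tau(1-\tau)}.
\]
No other contribution increases. Let $V$ be the sum of $4M(C)\tau(1-\tau)$ over these cells and all steps, and let $A$ be the sum of $M(\lambda)$ over all steps. Cauchy--Schwarz, (b$'$) and (c$'$) give
\begin{equation}\label{eq-cs}
\D_\ell(R,G_0)-\D_\ell(R,G_J)\ge\frac{2\kappa}{V}\Big(\sum v(C)|\delta_C|\Big)^2\ge\frac{\kappa\gamma^2\varkappa^2}{2}\cdot\frac{A^2}{V}.
\end{equation}

Clearly $V\le A$. We claim that also $V\le\log_2(16N)$. Let $n(C)$ be the number of final cells inside $C$ with positive $R$-mass. At any time, let
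\[
\Psi=\sum_{C:R(C)>0}M(C)\log_2(16\,n(C)).
\]
This is nonnegative, and initially at most $\log_2(16N)$. If only one part of a split cell $C$ has positive $R$-mass, $\Psi$ drops by at least $4M(C)\min\{\tau,1-\tau\}$. If both do, with counts $n_1+n_0=n(C)$, it drops by
\[
M(C)\Big(\tau\log_2\frac{n(C)}{n_1}+(1-\tau)\log_2\frac{n(C)}{n_0}\Big).
\]
By Gibbs' inequality, the bracket is at least the binary entropy of $\tau$ in bits, which is at least $4\tau(1-\tau)$. In both cases $\Psi$ drops by at least $4M(C)\tau(1-\tau)$, which proves the claim.

Finally, $A\ge S_0$ by (a$'$) and \eqref{eq-cap}. Substituting in \eqref{eq-cs} gives the theorem. \qed

\subsection{Proof of Theorem \ref{th-main}}\label{pf-main}

We go from one cell to the whole forest, and then from weights to risks. Let
\[
f(p,q)=(pq)^s+((1-p)(1-q))^s,\qquad \chi=1-2^{-\eta},\qquad c=2\sqrt{\chi(s-\chi)}.
\]
Note that $\chi\le1/2\le s\le1$. Let $\phi(z)=1-cz$ if $\eta>0$, and $\phi(z)=\sqrt{1-z^2}$ if $\eta=0$. In both cases, $\phi$ is concave and decreasing on $[0,1]$, with $\phi(0)=1$.

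\begin{alemma}\label{lem-f}
For all $p,q\in[0,1]$, $f(p,q)\le\phi(|p-q|)$.
\end{alemma}
\begin{proof}
Let $y=\sqrt{pq}$, $z=\sqrt{(1-p)(1-q)}$, $X=1-(y+z)^2$ and $Y=1-(y-z)^2$. Then $X$ and $Y$ equal $\big(\sqrt{p(1-q)}\mp\sqrt{q(1-p)}\big)^2$. Hence $0\le X\le Y\le1$ and $XY=(p-q)^2$. For $\eta=0$, we get $f=\sqrt{1-X}\le\sqrt{1-XY}$.

Let $\eta>0$. For $|x|\le1$,
\[
\Big(\frac{1+x}2\Big)^{1+\eta}+\Big(\frac{1-x}2\Big)^{1+\eta}=2^{-\eta}\sum_{i\ge0}\binom{1+\eta}{2i}x^{2i}\le1-\chi(1-x^2).
\]
Indeed, the coefficients are nonnegative for $\eta\le1$. The series is therefore convex in $x^2$, and equality holds at $x^2\in\{0,1\}$. If $X<1$, take $x=(y-z)/(y+z)$, so that $1-x^2=(Y-X)/(1-X)$. Then
\[
f\le(1-X)^s-\chi(1-X)^{s-1}(Y-X)\le1-sX-\chi(Y-X).
\]
The outer inequality also holds for $X=1$, where $f=0$ and $Y=1$. Thus $1-f\ge(s-\chi)X+\chi Y\ge c\sqrt{XY}$.
\end{proof}

\begin{alemma}\label{lem-sand}
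At all times, $(R(C)U(C)\Delta_C)^s\le w(C)\le2(R(C)U(C)\Delta_C)^s$.
\end{alemma}
\begin{proof}
Assume $R(C)U(C)>0$, since otherwise all three terms vanish. At the pivot $t_0=R(C)/U(C)$, both terms of \eqref{eq-w} equal $(R(C)U(C)\Delta_C)^s$. The update rule then gives the upper bound. The first term of \eqref{eq-w} is nonincreasing in $t$ and the second is nondecreasing. For any $t$, one of them is therefore at least its value at $t_0$.
\end{proof}

The next lemma is the key step. It turns a relative advantage into an absolute one, on auxiliary measures.

\begin{alemma}\label{lem-cell}
Let $w(C)>0$. After a split by $\pp$, the parts of $C$ have total weight at most
\[
w(C)\cdot\phi\Big(\frac{|\delta_C(\pp)|}{4\Delta_C}\Big).
\]
If $R\perp U$, the factor $4$ can be dropped.
\end{alemma}
\begin{proof}
Let $P=R(\cdot|C)$, $Q=U(\cdot|C)$ and $\theta=tU(C)/R(C)$, where $t$ is the pivot of $C$. Let $\mu=(P-\theta Q)^+$ and $\nu=(Q-P/\theta)^+$, with total masses $\alpha$ and $\beta$. Then
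\[
w(C)=(R(C)U(C))^s\,\psi,\qquad\text{where }\psi=\alpha^s+\beta^s.
\]
Lemma \ref{lem-sand} gives $\psi\le2\Delta_C^s$.

Write $p=P(\pp)$, $q=Q(\pp)$, $\mu(\pp)=\alpha a$ and $\nu(\pp)=\beta b$, with $a,b\in[0,1]$. With the inherited pivot, the two parts have total weight
\[
(R(C)U(C))^s\big(\alpha^sf(a,q)+\beta^sf(b,p)\big).
\]
Updating the pivots can only lower it. By Lemma \ref{lem-f} and Jensen's inequality, the new weight is at most $w(C)\phi(e)$, where
\[
e=\big(\alpha^s|a-q|+\beta^s|p-b|\big)/\psi .
\]

It remains to bound $e$ from below. From $\mu-\theta\nu=P-\theta Q$ we get $\alpha+\theta=1+\theta\beta$ and $\alpha a-\theta\beta b=p-\theta q$. Therefore
\[
\alpha(a-q)+\theta\beta(p-b)=p(1+\theta\beta)-q(\alpha+\theta)=(1+\theta\beta)(p-q).
\]
Since $1+\theta\beta=\alpha+\theta\ge\max\{1,\theta\}$ and $\max\{\alpha,\beta\}\le\psi^{1/s}$, it follows that
\[
|\delta_C|\le\alpha|a-q|+\beta|p-b|\le\max\{\alpha,\beta\}^{1-s}\,\psi\, e\le\psi^{1/s}e\le2^{1/s}\Delta_C\,e\le4\Delta_C\,e .
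\]
If $R\perp U$, then $\mu=P$, $\nu=Q$ and $\Delta_C=1$. So $a=p$, $b=q$ and $e=|\delta_C|$.
\end{proof}

\begin{alemma}\label{lem-sweep}
Let $\Phi_0$ and $\Phi_J$ be the initial and final total weights, and let $\rho=\phi(g)$. Under RWLA$(\gamma)$,
\[
\Phi_J\le\Phi_0\,\rho^{\lfloor S\rfloor}\big(1-(1-\rho)(S-\lfloor S\rfloor)\big)\le2e^{-(1-\rho)S}.
\]
\end{alemma}
\begin{proof}
By Lemma \ref{lem-sand}, $w(C)=0$ if and only if $\Delta_C=0$. The parts of such a cell also have $\Delta=0$. Together with Lemma \ref{lem-cell}, this shows that no split increases the total weight.

RWLA says that the $w$-weighted average of $|\delta_C|/\Delta_C$ over the cells of $\lambda$ is at least $\gamma$. By Lemma \ref{lem-cell} and Jensen's inequality, splitting $\lambda$ multiplies its weight by at most $\rho$. It does not affect the weights of the other leaves of the same tree. A complete sweep therefore multiplies the total weight by at most $\rho$.

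We may assume $\Phi_J>0$. The $i$-th sweep starts with at most $n_i=2^{\lfloor(i-1)/T\rfloor}$ leaves. Let $I=\lfloor S\rfloor$. By the definition of $S$, we have $J=n_1+\dots+n_I+r$ with $r=(S-I)n_{I+1}$. So $I$ sweeps are completed, and at least $r$ splits remain. The next sweep splits the $r$ heaviest leaves of its tree, or all leaves of positive weight. These carry at least a fraction $r/n_{I+1}=S-I$ of the total weight. This proves the first inequality. The second uses $1-x\le e^{-x}$ and $\Phi_0\le2$.
\end{proof}

\begin{alemma}\label{lem-risk}
Let $Z=\sum_C\sqrt{R(C)U(C)\Delta_C}$, so that $Z\le1$. For the usual losses, $\D_\ell(R,G)\le Z$. For every strictly proper loss, $\D_\ell(R,G)\le\omega(Z/2)$, where $\omega(z)=\bL(z)+\bL(1-z)$ is nondecreasing on $[0,1/2]$.
\end{alemma}
\begin{proof}
Cells with $R(C)U(C)=0$ contribute nothing to the risk. On any other cell, let $P$ and $Q$ be as in Lemma \ref{lem-cell}. For Matusita's loss, the cell contributes
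\[
2\sqrt{\pi(1-\pi)R(C)U(C)}\Big(1-\int\sqrt{dP\,dQ}\Big)\le\sqrt{R(C)U(C)}\,\Delta_C .
\]
So this risk is at most $Z$. For this loss, $-\bL''(z)=\frac12(z(1-z))^{-3/2}$. This dominates the corresponding values $2$ and $1/(z(1-z))$ of the square and log losses. By Jensen's inequality applied to the difference of the Bayes risks, their risks are at most Matusita's.

In general, concavity gives $|\bL(y)-\bL(z)|\le\omega(|y-z|)$. The function $\omega$ is concave and symmetric about $1/2$, hence nondecreasing on $[0,1/2]$. Moreover,
\[
\sum_C\int_C|u-u_C|\,dM=\sum_C2M(C)u_C(1-u_C)\Delta_C\le\frac12\sum_C\sqrt{R(C)U(C)}\,\Delta_C\le\frac Z2 .
\]
Jensen's inequality for $\omega$ completes the proof.
\end{proof}

We can now prove the theorem. At most $N$ terms of $Z$ are nonzero. H\"older's inequality and Lemma \ref{lem-sand} give $Z^{1+\eta}\le N^\eta\Phi_J$. By Lemma \ref{lem-sweep},
\begin{equation}\label{eq-Z}
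Z\le2\exp\Big(-\frac{(1-\rho)S-\eta\ln N}{1+\eta}\Big).
\end{equation}
By Lemma \ref{lem-risk}, it suffices to bound the fraction in \eqref{eq-Z} from below.

For $\eta=0$, we have $1-\rho\ge g^2/2$, so the fraction is at least $g^2S/2$. With \eqref{eq-cap}, this proves the last part of the theorem. It also proves the first part when $\Lambda=S$, since then $\cE(g)\le g^2S/2$.

Now suppose $\Lambda=\log_2N$. Let $x=gS$ and $k=x/(\Lambda+x)\in(0,1]$. The ratio $\chi/s$ is continuous in $\eta$, and equals $0$ at $\eta=0$ and $1/2$ at $\eta=1$. Choose $\eta\in(0,1]$ with $\chi/s=k^2/(1+k^2)$. Then
\[
\frac{c}{1+\eta}=\frac{k}{1+k^2}\ge k\Big(1-\frac k2\Big),\qquad \frac{\chi}{1+\eta-2\chi}=\frac{k^2}2 .
\]
Let $h=\eta\ln2$. From $\chi=1-e^{-h}\ge h/(1+h)$ we get $h-\chi\le h\chi$, and so $(1+\eta)(h-\chi)\le2h\chi$. This rearranges to
\[
\frac{h}{1+\eta}\le\frac{\chi}{1+\eta-2\chi}=\frac{k^2}{2}.
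\]
Using $\Lambda k=x(1-k)$, the fraction in \eqref{eq-Z} is
\[
\frac{cx-h\Lambda}{1+\eta}\ge xk\Big(1-\frac k2\Big)-\frac{xk(1-k)}2=\frac{xk}2=\cE(g).
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{th-low}}\label{pf-low}

\noindent\textbf{Reduction to the cube} For $x\in\{-1,1\}^d$, let $\bar x$ be the average of its coordinates. A \emph{$\gamma$-pair} consists of an empirical measure $P$ of $m$ points of the cube and a probability measure $Q$ on the cube, such that $\bar x-\bar y\ge2\gamma$ whenever $P(x)>0$ and $Q(y)>0$.

Given such a pair, choose a step function $[0,1]\to\{-1,1\}^d$ with law $Q$ under $U$. Redefine it at $m$ distinct points so that it takes there the $m$ values listed by $P$. Let $R$ be the empirical measure of these points, and let the $j$-th predicate test whether coordinate $j$ equals $1$. Averaging over $j$ proves \eqref{eq-sep}, so this is a $\gamma$-instance.

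Since $R\perp U$, the last term of \eqref{eq-risk} is $0$. Concavity gives $\bL(z)\ge2\bL(1/2)\min\{z,1-z\}$. Hence
\begin{equation}\label{eq-ov}
\D_\ell(R,G)\ge c_\ell\cdot\Ov,\qquad\text{where }\Ov=\sum_C\min\{P(C),Q(C)\}.
\end{equation}

We may assume that no path of a tree tests a coordinate twice, since removing such tests does not change the cells. We use two facts.
\begin{itemize}
\item[(F1)] A uniform point of the cube visits at most $S$ internal nodes on average, because it reaches each node with probability $2^{-\mathrm{depth}}$.
\item[(F2)] There are at most $(2Jd)^J$ forests, because each is built in $J$ moves that either do nothing or choose a leaf and a coordinate.
\end{itemize}

\noindent\textbf{Proof of (iii)} For $\eta=0$ and $R\perp U$, the total weight is $2\sum_C\sqrt{R(C)U(C)}=2\D_\ell(R,G)$. Lemma \ref{lem-sweep} gives the upper bound.

For the lower bound, fix $\delta\in(\gamma,1)$, and let $P_\pm$ have independent coordinates of mean $\pm\delta$. The cell of $x$ is the subcube fixing the $n(x)$ distinct coordinates that the forest reads on $x$. By (F1) and Jensen's inequality, with $x$ uniform,
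\[
\sum_C\sqrt{P_+(C)P_-(C)}=\E\big[(1-\delta^2)^{n(x)/2}\big]\ge(1-\delta^2)^{S/2}.
\]
Condition $P_\pm$ on $\pm\bar x\ge\gamma$, and approximate the first measure by an empirical one with the same support. This gives a $\gamma$-pair. For large $d$ and $m$, each measure has moved by an arbitrarily small total variation $\epsilon$. By Cauchy--Schwarz, the sum above then moves by at most $2\sqrt{2\epsilon}$, whatever the forest. Let $\epsilon\to0$ and then $\delta\to\gamma$.

\medskip
For (i) and (ii), $m$ is prescribed, and $m$ points cannot imitate $S$ independent coins when $S>\log_2m$. We therefore concentrate the bias on few coordinates, hidden among unbiased ones.

\begin{alemma}\label{lem-mask}
Let $\xi\in(0,1]$, $m\ge m_0(\xi)$ and $\gamma\ge1/m$. For a real $n_0\in[1,S]$, let $n=\lfloor(1+\xi)n_0\rfloor$ and $\delta=(1+\xi)\gamma S/n_0$. Suppose
\begin{equation}\label{eq-cond}
\delta\le1/2\qquad\text{and}\qquad J\cdot\big(2/(1-\delta)\big)^n\le m^{1-\xi}.
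\end{equation}
Then there is a $\gamma$-pair on which every $(T,J)$-forest has
\[
\Ov\ge\frac{\xi}{16}\,e^{-4/\xi^2}\exp\Big(-\frac{(1+\xi)^4\gamma^2S^2}{2n_0(1-\delta^2)}\Big).
\]
\end{alemma}
\begin{proof}
By \eqref{eq-cond}, $J\le m$ and $n\le\log_2m$. Let $d=m^3$, $K=J\lceil\ln^2m\rceil$ and $\theta=n_0/S$. Draw $K$ \emph{masks} in $\{-1,1,*\}^d$ with independent entries. An entry is $*$ (\emph{active}) with probability $\theta$, and is a uniform sign otherwise.

Let $\Omega=\{1,\dots,K\}\times\{-1,1\}^d$. Map $(i,\sigma)\in\Omega$ to the point $x$ obtained by replacing each active entry $j$ of mask $i$ with $\sigma_j$. Let $P_+,P_0,P_-$ be the laws on $\Omega$ under which $i$ is uniform and, independently, the $\sigma_j$ are i.i.d.\ with mean $\delta,0,-\delta$ respectively. Let $\hat P$ be the empirical measure of $m$ independent draws from $P_+$.

A \emph{block} is a subset of $\Omega$ obtained by fixing $i$ and $n$ of the signs. By \eqref{eq-cond}, for large $m$ every block $B$ satisfies
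\begin{equation}\label{eq-block}
P_\pm(B)\ge m^{\xi-1}/\lceil\ln^2m\rceil\ge1/m .
\end{equation}
For a forest $G$, let $A_G\subseteq\Omega$ be the event that $G$ reads at most $n$ distinct active coordinates. We claim that, for large $m$, the following hold together with positive probability.
\begin{enumerate}
\item \emph{$P_0(A_G)\ge\xi/4$ for every forest $G$.} For a random mask and uniform $\sigma$, the point $x$ is uniform and independent of the set of active coordinates. By (F1), at most $\theta S=n_0$ active coordinates are read on average. By Markov's inequality, at most $n$ are read with probability at least $1-n_0/(n+1)\ge\xi/2$. By Hoeffding's inequality over the masks and (F2), the failure probability is at most $(2m^4)^Je^{-K\xi^2/8}$.
\item \emph{Every sampled point has $\bar x\ge\gamma$, and $P_-(\bar x>-\gamma)\le1/(2m)$.} Under $P_\pm$ with a random mask, the coordinates of $x$ are independent with mean $\pm\theta\delta=\pm(1+\xi)\gamma$. By Hoeffding's inequality, the event $\pm\bar x<\gamma$ has probability at most $e^{-d\xi^2\gamma^2/2}\le e^{-\xi^2m/2}$. A union bound and Markov's inequality bound the failure probability by $3me^{-\xi^2m/2}$.
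\item \emph{$\hat P(B)\ge P_+(B)/2$ for every block $B$.} There are at most $K(2d)^n=e^{O(\ln^2m)}$ blocks. By Chernoff's bound and \eqref{eq-block}, each fails with probability at most $\exp(-m^\xi/(8\lceil\ln^2m\rceil))$.
\end{enumerate}
For fixed $\xi$, the three failure probabilities tend to $0$ as $m\to\infty$, uniformly in the other parameters. This proves the claim.

Fix such an outcome, and let $\hat Q$ be $P_-$ conditioned on $\bar x\le-\gamma$. The images of $\hat P$ and $\hat Q$ on the cube form a $\gamma$-pair. By item 2 and \eqref{eq-block}, $\hat Q(B)\ge P_-(B)/2$ for every block.

Fix a forest $G$. Given $i$, evaluate its trees in order, and reveal $\sigma_j$ the first time an active coordinate $j$ is needed. Stop just before an $(n+1)$-th sign would be revealed. If the evaluation ends with fewer than $n$ revealed signs, reveal further signs in index order until there are $n$. This partitions $\Omega$ into blocks. The event $A_G$ is a union of these blocks, and each block in $A_G$ is mapped into a single cell. Hence
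\[
\Ov\ge\frac12\sum_{B\subseteq A_G}\min\{P_+(B),P_-(B)\}.
\]

If $z$ is the sum of the signs fixed by $B$, then
\[
\min\{P_+(B),P_-(B)\}=P_0(B)\,(1-\delta^2)^{n/2}e^{-|z|\operatorname{artanh}\delta}.
\]
Under $P_0$, the revealed signs are independent and uniform. Chebyshev's inequality gives $P_0(|z|>\sqrt{8n/\xi})\le\xi/8$. By item 1, the blocks of $A_G$ with $|z|\le\sqrt{8n/\xi}$ thus have $P_0$-mass at least $\xi/8$.

Let $W=n\delta^2/(1-\delta^2)$. Using $-\ln(1-\delta^2)\le\delta^2/(1-\delta^2)$ and $\operatorname{artanh}\delta\le\delta/\sqrt{1-\delta^2}$, we obtain
\[
\Ov\ge\frac\xi{16}\exp\Big(-\frac W2-\sqrt{8W/\xi}\Big)\ge\frac\xi{16}\exp\Big(-\frac{(1+\xi)W}2-\frac4{\xi^2}\Big).
\]
Finally, $n\delta^2\le(1+\xi)^3\gamma^2S^2/n_0$.
\end{proof}

\begin{alemma}\label{lem-cloud}
Let $m$ exceed an absolute constant, $J\le\sqrt m$ and $1/m\le\gamma\le1/8$. There is a $\gamma$-pair on which every $(T,J)$-forest has $\Ov\ge e^{-8\gamma S}/8$.
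\end{alemma}
\begin{proof}
Let $d=m^3$, and let $P$ be the empirical measure of $m$ independent uniform points. Let $Q_0$ draw a point from $P$ and turn each $1$ into $-1$ independently with probability $3\gamma$. Averaged over the sample, a draw from $Q_0$ has independent coordinates of mean $-3\gamma$.

By Hoeffding's and Markov's inequalities, except with probability $me^{-m/8}+e^{-m/16}$, all sample points have $\bar x\ge-\gamma/2$ and $Q_0(\bar x>-5\gamma/2)\le e^{-m/16}$. Let $Q$ be $Q_0$ conditioned on $\bar x\le-5\gamma/2$. Then $(P,Q)$ is a $\gamma$-pair.

Call a sample point \emph{shallow} for a forest if it visits at most $2S$ internal nodes. By (F1), this has probability at least $1/2$. By Hoeffding's inequality and (F2), except with probability $(2m^4)^{\sqrt m}e^{-m/8}$, every forest has at least $m/4$ shallow points. Fix a sample with all these properties.

The perturbed copy of a shallow point stays in the same cell with probability at least $(1-3\gamma)^{2S}\ge e^{-8\gamma S}$. So $\sum_C\min\{P(C),Q_0(C)\}\ge e^{-8\gamma S}/4$. Replacing $Q_0$ by $Q$ loses at most $e^{-m/16}$. Since $8\gamma S\le\sqrt m$, this loss is at most $e^{-8\gamma S}/8$ for large $m$.
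\end{proof}

In (i) and (ii) we may assume $\gamma\ge1/m$. For smaller $\gamma$, use the instance built for $1/m$. It meets the hypotheses when $m$ is large, and $\cE(1/m)\le S/(2m)\le1$, so only the constant $a$ changes. By \eqref{eq-ov}, it suffices to bound $\Ov$.

\medskip
\noindent\textbf{Proof of (i)} If $\gamma S>\frac1{25}\log_2m$, then $\Lambda<25\gamma S$ and $\cE(\gamma)\ge\gamma S/52$. Lemma \ref{lem-cloud} gives the claim, since $8\cdot52=416$.

Otherwise, apply Lemma \ref{lem-mask} with $\xi=1/4$ and $n_0=\min\{S,\frac1{10}\log_2m\}$. Then $\delta\le1/2$ and $n\le\frac18\log_2m$. Hence $J4^n\le m^{3/4}$, and \eqref{eq-cond} holds. Since $n_0\ge\Lambda/10$ and $\gamma S\le\Lambda/8$, the exponent in the lemma is at most
\[
(5/4)^4\cdot\tfrac43\cdot10\cdot\tfrac98\cdot\cE(\gamma)\le37\,\cE(\gamma).
\]

\noindent\textbf{Proof of (ii)} Apply Lemma \ref{lem-mask} with $n_0=\min\{S,(1-7\xi)\log_2m\}\ge(1-7\xi)\Lambda$. The hypotheses give $\gamma S\le\xi\Lambda$, so
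\[
\delta\le\frac{(1+\xi)\xi}{1-7\xi}\le2\xi\qquad\text{and}\qquad\log_2\frac2{1-\delta}\le1+4\xi .
\]
Since $(1+\xi)(1-7\xi)(1+4\xi)\le1-2\xi$ and $J\le m^\xi$, condition \eqref{eq-cond} holds. The exponent in the lemma is at most
\[
\frac{(1+\xi)^5}{(1-7\xi)(1-4\xi^2)}\,\cE(\gamma)\le(1+24\xi)\,\cE(\gamma).
\]
The last inequality holds because the fraction is convex on $[0,1/16]$, equals $1$ at $0$, and is below $5/2$ at $1/16$. \qed

\end{document}
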